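# Three-Player Tullock Contests with Large Elasticity and Convex Costs Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tullock contest with linear costs has no pure Nash equilibrium when all elasticities exceed two, so its outcome must be described by mixed strategies. We study the complexity of computing mixed equilibria when effort is continuous and costs are convex and piecewise linear. The number of contestants and their rational elasticities are fixed, and the error $\varepsilon$ is given in binary.

- **Hard Regime.** Computing an $\varepsilon$-Nash equilibrium is PPAD-complete with three contestants, for every common elasticity $r>2$. This persists when each marginal cost is constant up to a factor $1\pm\delta$ on $[\delta,\infty)$, for any fixed $\delta>0$. The same construction proves PPAD-completeness for three-player lottery contests with finite menus and arbitrary costs.
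- **Efficient Regime.** Two contestants admit a polynomial-time algorithm. Any fixed number admit a quasi-polynomial algorithm at inverse-polynomial error.

The proof uses rational interpolation to show that the reaction of two contestants to a third can reproduce a PPAD-hard complementarity problem. Exactly linear costs remain open.

## 1 Introduction

In a Tullock contest [14], each participant pays for effort and wins with probability proportional to her production. The model describes patent races, lobbying and proof-of-work mining. In these applications production may have increasing returns, while inputs become more expensive as they are used up. A miner, for example, exhausts cheap electricity before buying from the next supplier.

He, Yao, Yu, Qiu, Li and Xu [10] asked how the elasticities $r_i$ govern the difficulty of finding a pure equilibrium. They locate the difficulty in having many contestants of *medium* elasticity, $r_i\in(1,2]$. Contests in which all elasticities are *large*, $r_i>2$, fall on the easy side of their classification because they have no pure equilibrium. Such contests still have to be solved, in mixed strategies.

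There are reasons to expect this to be tractable. A contestant affects the others through one number, and the interaction is a single fixed formula. The input consists only of one-variable cost functions. With two contestants the game is strategically zero-sum.

We show that a third contestant makes the problem PPAD-complete. One convex cost curve per contestant is enough to encode a general fixed-point problem, for every $r>2$. Thus hardness does not need a large population, and the large-elasticity regime is intractable once costs may bend.

**Related Literature.** For concave production, equilibrium reduces to one monotone equation in aggregate production [4, 13]. Learning with convex costs is studied in [5]. For $r>2$, work on mixed equilibria has concentrated on existence, structure and rent dissipation under linear costs [1, 2, 7].

The closest result is by Bichler, Ghosh and Sahitaj [3], who study lottery contests with finite effort menus. They give an efficient approximation scheme, solve two-player contests by linear programming, and prove PPAD-completeness at inverse-polynomial error. Their hardness result needs an unbounded number of players and uses nonconvex costs. We prove hardness for three players, both in their model and with continuous effort and convex costs. Our error is exponentially small, so their question about a fixed number of players at inverse-polynomial error remains open.

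Several ingredients come from earlier work. As in [3], we make entry rare so that simultaneous entry is a lower-order effect. We start from Mehta's two-dimensional fixed-point problem and follow her idea of closing a circuit with low-rank feedback [12]. Evaluating a circuit through geometrically decreasing quadratic penalties is an idea of Fearnley, Goldberg, Hollender and Savani [8]. Our quasi-polynomial algorithm uses the small-support argument for low-rank games [11]. The main new ingredient is the universality result, Lemma 5.

## 2 The Contest Model and Overview of Results

There are $n\ge2$ contestants and a prize of value one. Contestant $i$ chooses an effort $x_i\ge0$, produces $y_i=x_i^{r_i}$, and receives

$$u_i=\frac{y_i}{\sum_j y_j}-C_i(x_i).$$

The prize is shared equally if all efforts are zero. Each cost $C_i$ is convex, piecewise linear and strictly increasing, with $C_i(0)=0$. It is given as a maximum of affine functions with rational coefficients. Linear costs give the model of [10], with efficiencies absorbed by rescaling effort. The number $n$ and the positive rationals $r_i$ are fixed.

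**Definition 1.** A mixed profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if no contestant gains more than $\varepsilon$ by deviating. It is *$\varepsilon$-well-supported* if every effort in use earns within $\varepsilon$ of every deviation.

The problem $\mathrm{Tullock}(r_1,\dots,r_n)$ takes the costs and a rational $\varepsilon\in(0,1/2]$ in binary. It asks for an $\varepsilon$-NE with finitely many rational efforts and rational probabilities. We write $N$ for the input length.

> **Summary of Main Results**
>
> **Theorem 1 (Hardness).** Let $n\ge3$, $\;1/r_1+1/r_2<1$ and $r_3>1$. Then $\mathrm{Tullock}(r_1,\dots,r_n)$ is PPAD-complete.
>
> If $r_1=r_2=r_3>2$ and $\delta\in(0,1)$ is fixed, hardness persists when each contestant has a number $c_i>0$ such that all her marginal costs on $[\delta,\infty)$ lie in $[(1-\delta)c_i,(1+\delta)c_i]$.
>
> **Corollary 1.** Computing an $\varepsilon$-NE, with $\varepsilon$ in binary, is PPAD-complete for three-player lottery contests ($r_i=1$) with finite rational menus and arbitrary rational costs.
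>
> **Theorem 2 (Algorithms).** For all fixed $n$ and $r_1,\dots,r_n$:
>
> (a) the problem is in PPAD;
>
> (b) for $n=2$ it is solvable in polynomial time;
>
> (c) it is solvable in time $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}\,\mathrm{poly}(N)$.

**Remarks.** One large elasticity suffices for Theorem 1: the triple $(4,3/2,3/2)$ is covered. The hard instances are very asymmetric. One contestant's costs are exponentially smaller than the others', which lies outside the bounded-parameter assumption of [10].

## 3 Warm-up: Two Structural Tools

We call contestants 1, 2 and 3 the *leader*, the *rival* and the *entrant*. They will use finite sets $Z$, $B$ and $S$ of positive rational productions. The rival and the entrant may also stay out. For weights $\pi$ on $B$ and $\mu$ on $Z$, put

$$W_1(x)=\sum_{b\in B}\pi_b\frac{x^{r_1}}{x^{r_1}+b},\qquad W_i(x)=\sum_{z\in Z}\mu_z\frac{x^{r_i}}{x^{r_i}+z}\quad(i=2,3).$$

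Let $X_1,X_2,X_3$ consist of $0$ and the efforts that produce $Z,B,S$, respectively.

### 3.1 Convex Costs That Enforce a Menu

**Definition 2.** A convex piecewise-linear function $\overline W$ *$K$-enforces* $X$ against $W$ if $\overline W=W$ on $X$ and

$$\overline W(x)-W(x)\ge \operatorname{dist}(x,X)/K\qquad\text{for all }x\ge0. \tag{1}$$

We call $\overline W-W$ the *gap*. Since our functions $W$ are differentiable and increasing, (1) makes the first slope of $\overline W$ at least $1/K$. It also makes the slope rise by at least $2/K$ at each positive point of $X$. In particular, an interpolant satisfying (1) is automatically convex.

**Definition 3.** A *base* consists of sets $Z^0,B^0$ of equal size, with positive rational weights $\mu^0,\pi^0$ and $\sum_z\mu^0_z=1$, having the following property. For $i=1,2$, the linear interpolant of $W_i$ on $X_i$, continued with a suitable rational slope, $K$-enforces $X_i$ for some $K$.

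The base is *$\delta$-linear* if $r_1=r_2$, $Z^0=B^0$, $\mu^0=\pi^0$, the least positive effort is below $\delta$, and all slopes beyond that effort lie in $(1-\delta,1+\delta)$.

**Lemma 1.** A base exists if $1/r_1+1/r_2<1$. If $r_1=r_2>2$, a $\delta$-linear base exists for every $\delta\in(0,1)$.

This is the only place where large elasticity is needed. Near zero production the functions $W_i$ are convex, so arbitrary low points can be added to a base.

**Lemma 2.** Fix a base and $r_3>1$. There is a rational $\lambda\in(0,1)$, smaller than every base production, with the following property. Let $Z\supseteq Z^0$, $B\supseteq B^0$ and $S$ have all their new points in $(0,\lambda]$. Call positive weights $\mu,\pi$ *admissible* if they are within $\lambda$ of the base weights on $Z^0,B^0$ and

$$\sum_{z\in Z\setminus Z^0}\mu_z/z\le\lambda,\qquad \sum_{b\in B\setminus B^0}\pi_b/b\le\lambda .$$

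For admissible weights, each $X_i$ is $K_0$-enforced against $W_i$ by an explicit function $\overline W_i$ with rational last slope. The number $K_0$ depends only on the menus, and $\log K_0$ is polynomial in their bit length.

If the base is $\delta$-linear and $r_3=r_2$, all slopes of the $\overline W_i$ on $[\delta,\infty)$ can be kept in $(1-\delta,1+\delta)$.

### 3.2 How Two Contestants React to a Third

Assume $|Z|=|B|+1$ and $S\cap B=\varnothing$. Define

$$Q(v)=\frac{\prod_{z\in Z}(v-z)}{\prod_{b\in B}(v+b)},\qquad e_s=\frac1{Q(-s)}\quad(s\in S).$$

Partial fractions give unique numbers $L_{bs}$ such that

$$\frac{s}{v+s}-\sum_{b\in B}L_{bs}\frac{b}{v+b}=s\,e_s\left(\frac{Q(v)}{v+s}-1\right). \tag{2}$$

Indeed, the right side vanishes at infinity and has residue $s$ at $-s$. Its other poles are simple and lie in $-B$. Note that the right side is constant on $Z$.

When the leader plays $\mu$, the arrival of production $y'$ lowers the winning probability of production $y$ by

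$$\Phi(y,y')=\sum_{z\in Z}\mu_z\left(\frac{y}{z+y}-\frac{y}{z+y+y'}\right).$$

The *reaction matrix* is

$$M_{st}=-\sum_{b}L_{bs}\Phi(b,t)-\sum_b L_{bt}\Phi(s,b)\qquad(s,t\in S).$$

It has the following meaning. Suppose the entrant enters with small probabilities $p$. To keep the leader indifferent, the rival's probabilities must move by $-Lp$. The leader must then adjust to keep the rival indifferent. To first order, the two adjustments change the entrant's payoffs by $-Mp$.

**Lemma 3.** The square matrix with rows indexed by $Z$, columns $(b/(z+b))_{z}$ for $b\in B$, and one column of ones is nonsingular. Moreover, $M_{st}=s\sum_z\mu_z\Psi_z(s,t)$, where

$$\Psi_z(s,t)=\frac2{z+s+t}-\frac{2+te_t}{z+s}+\frac{Q(z+s)e_t}{z+s}-\frac{Q(z+s)e_t+Q(z+t)e_s}{z+s+t}. \tag{3}$$

Lemmas 1–3 are proved in Appendix A.

## 4 Efficiently Solvable Regimes

By convexity, only $O(\log(1/\varepsilon))$ scales of effort matter to a contestant. On each scale, winning probabilities are close to polynomials of degree $O(\log(1/\varepsilon))$. A mixed strategy is therefore summarized by its expected cost and $O(\log^2(1/\varepsilon))$ moments.

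Theorem 2 follows from this compression, as shown in Appendix B. Part (b) shows that three is the least number of contestants for which Theorem 1 can hold, unless PPAD is in polynomial time. Part (c) shows that it cannot hold at inverse-polynomial error, unless PPAD has quasi-polynomial algorithms.

## 5 The Intractable Regime

The proof of Theorem 1 has three stages. We identify a hard complementarity problem, realize its matrix as a reaction matrix, and decode a solution from every approximate equilibrium. Full proofs are in Appendix C.

### 5.1 An Almost Symmetric Complementarity Problem

Let $\mathbf u_k$ denote the $k$-th unit vector. A rational $m\times m$ matrix $A$ is *almost symmetric* if $m\ge5$ is odd, all entries are at least one, and

$$A=A^{\rm sym}-\alpha\,\mathbf u_4\mathbf u_1^{\top}-\alpha'\,\mathbf u_2\mathbf u_3^{\top}$$

with $A^{\rm sym}$ symmetric and $\alpha,\alpha'>0$. A *$\zeta$-solution* of $(A,q)$ is a vector $\xi\ge0$ such that $(A\xi+q)_k\ge-\zeta$ for all $k$, and $(A\xi+q)_k\le\zeta$ whenever $\xi_k>0$.

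**Lemma 4.** Given an almost symmetric $A$, a rational vector $q$ and $\zeta\in(0,1)$ in binary, finding a $\zeta$-solution is PPAD-hard.

### 5.2 Universality of the Reaction Matrix

**Lemma 5.** Fix a base and $\lambda$ as in Lemma 2. Given an almost symmetric $A$ and a rational $\zeta'>0$, one can compute in polynomial time:

- menus $Z,B,S$ as in Lemma 2, with $|Z|=|B|+1$, $|S|=m$ and $S\cap B=\varnothing$;
- an admissible rational probability vector $\mu$ on $Z$;
- positive rationals $\kappa$ and $(d_s)_{s\in S}$.

With $S$ in increasing order, the matrix $A'_{st}=d_sd_tM_{st}/(\kappa s)$ is within $\zeta'$ of $A$ in every entry.

The idea is to choose the zeros of $Q$. If $z+s\in Z$ for all but one $s\in S$, then the last two terms of (3) affect only one row and one column. Further zeros and poles amplify these terms, so that a tiny probability on $z$ has a large effect. This controls the symmetric part of the matrix and one asymmetric entry. The second term of (3) supplies the other asymmetric entry.

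### 5.3 The Contest

Given $(A,q,\zeta)$, put $R=2\|q\|_\infty+2$ and apply Lemma 5 with $\zeta'=\zeta/(2R)$. Choose small positive rationals $\rho,\tau,\eta$, in this order. Let $\pi=\pi^0$ on $B^0$ and $\pi_b=\rho$ elsewhere, and set $\hat q_s=\tau\kappa s\,q_s/d_s$.

Let $z_{\min}=\min Z$, and let $x_{\min}$ be the effort producing it. The costs are

$$C_1=\eta\,\max\{0,\ \overline W_1-W_1(x_{\min})\},\qquad C_2=\overline W_2,\qquad C_3=\overline W_3+\eta D. \tag{4}$$

Here $D$ is linear between consecutive points of $X_3$, vanishes at $0$, and is constant after the last point. At the effort producing $s$ it equals

$$\hat q_s-\sum_b\pi_b\Phi(s,b).$$

For small $\eta$, all three costs are convex and nondecreasing. They are replaced by rational, strictly increasing costs in Appendix C.4.

**Proposition 1.** One can choose $\rho,\tau,\eta$ of polynomial bit length so that the following holds. From any finitely supported $\eta^4$-well-supported profile of the contest (4), a $\zeta$-solution of $(A,q)$ can be computed in polynomial time.

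## 6 Discussion

With convex piecewise-linear costs and a common elasticity above two, the complexity of equilibrium changes between two and three contestants. The hardness comes from how two contestants compensate for the presence of a third, and it needs neither many contestants nor differing elasticities.

Two cases are not settled here.

- **Exactly linear costs.** Our costs can be nearly linear outside an arbitrarily short initial interval, but the encoding lives inside that interval.
- **Medium elasticity.** A common elasticity in $(1,2]$ is not covered by Lemma 1.

It is also open whether Theorem 2(c) can be improved to a fully polynomial scheme.

## Appendix

Appendix A proves the structural lemmas, Appendix B the algorithmic results, and Appendix C the hardness results.

## A Structural Properties

### A.1 Proof of Lemma 1

Choose a rational $T$ with $1/r_1<T/(1+T)<1-1/r_2$. Take $Z^0=\{1\}$ and $B^0=\{T\}$, with unit weights.

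For $i=1,2$, the ratio $W_i(x)/x$ has positive derivative up to and including the positive point of $X_i$. Also $W_i'(0)=0$. Hence the gap below the chord is positive in the interior and has nonzero derivatives at both ends. Continuing with a slope above $1+\sup W_i'$ gives (1).

Now let $r_1=r_2=r>2$. Take $x_0\in(0,1/4)$ and $0<\gamma\le(r-2)/4$. Consider the symmetric two-player contest with efforts in $[x_0,2]$ and cost $c(x)=x^{1+\gamma}$. It is continuous and strategically zero-sum, so it has a symmetric mixed equilibrium.

Let $V(x)$ be the winning probability against this equilibrium, and let $U\ge-c(x_0)$ be the equilibrium payoff. The function $V-c$ is analytic and nonconstant on $(0,\infty)$. The support is therefore a finite set $x_1<\dots<x_k$. We have $x_k<2$, because effort $2$ earns less than $-1$.

An effort $x\le x_1$ has share at most $1/2$ against every supported effort. Thus $xV'(x)\ge(r/2)V(x)$ on $(0,x_1]$, which gives (1) on $[0,x_1]$ as before. If $x_1>x_0$, the first-order condition gives

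$$(1+\gamma)c(x_1)=x_1V'(x_1)\ge\tfrac r2\bigl(c(x_1)-c(x_0)\bigr).$$

So in all cases $x_1\le 2rx_0/(r-2)$.

On $[x_1,2]$ we have $V\le c+U$, with equality on the support. Since $c$ is strictly convex, the interpolant satisfies (1) there when continued with a rational slope slightly above $c'(2)$. Beyond $2$, use $V\le1<c(2)+U$.

Choose $x_0$ so that $x_1<\delta$, and then $\gamma$ so that these slopes lie in $(1-\delta,1+\delta)$. The gap is positive between nodes and has nonzero one-sided derivatives at them. Hence a small perturbation to rational productions and weights preserves all these properties. ∎

### A.2 Proof of Lemma 2

For $V_y(x)=x^r/(x^r+y)$, differentiation gives

$$0\le V_y'\le ry^{-1/r},\qquad V_y''=\frac{ry\,x^{r-2}\bigl((r-1)y-(r+1)x^r\bigr)}{(x^r+y)^3},\qquad |V_y''|\le\frac{r(r+1)x^{r-2}}{y}.$$

Call an effort *low* if its production is at most $\lambda$. For small $\lambda$ and low $x>0$, the base terms contribute at least $c\,x^{r_i-2}$ to $W_i''$, for a constant $c>0$. By admissibility, the new terms contribute at most half as much in absolute value.

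Between consecutive low points of $X_i$, the gap of the interpolant is therefore concave. Its value at the midpoint is at least $2^{-\mathrm{poly}}$, in terms of the menus alone. This gives (1) on these intervals.

For $i=1,2$, the derivative $W_i'$ is uniformly within $O(\lambda)$ of its base version. So (1) survives between base efforts and beyond the last one.

The remaining interval runs from the last low effort $x_L$ to the first base effort $x^*$. As $\lambda\to0$, the derivative of the new gap there approaches that of the base gap uniformly. The base gap is positive on $(0,x^*)$, with positive derivative at $0$ and negative derivative at $x^*$. The new gap vanishes at $x_L$ and $x^*$, so it satisfies (1) too.

For $i=3$, continue the interpolant with an integer slope above $1+\sup W_3'$. In the $\delta$-linear case we have $W_3=W_2$, and we proceed differently. Interpolate at $X_3$ together with the base efforts, as above, and add a small rational multiple of $\max\{0,x-\max X_3\}$. For small $\lambda$, the slopes on $[\delta,\infty)$ stay in the required open interval. ∎

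### A.3 Proof of Lemma 3

A function $w_0+\sum_b w_b\,b/(v+b)$ has a numerator of degree at most $|B|$. If it vanishes on $Z$, all its coefficients vanish. This proves nonsingularity.

Put $\Lambda_s(v)=\sum_bL_{bs}\,b/(v+b)$. The contribution of $z$ to $\Phi(s,b)$ can be written as $\frac{s}{z+s}\cdot\frac{b}{z+s+b}$. Hence the coefficient of $\mu_z$ in $M_{st}$ is

$$-\Lambda_s(z)+\Lambda_s(z+t)-\frac{s}{z+s}\Lambda_t(z+s).$$

Substitute (2), use $Q(z)=0$, and apply

$$\frac{t}{(z+s)(z+s+t)}=\frac1{z+s}-\frac1{z+s+t}.$$

The result is $s\Psi_z(s,t)$. ∎

## B Proof of Theorem 2

It suffices to obtain error $O(\varepsilon)$.

**A grid.** Let $l_i$ and $h_i$ be the efforts costing $\varepsilon$ and $2$. Convexity gives $h_i\le2l_i/\varepsilon$. Restrict contestant $i$ to the $O(\varepsilon^{-2})$ points $l_i(1+j\varepsilon)$, $j\ge0$, in $[l_i,h_i]$.

An effort below $l_i$ beats $l_i$ by at most $\varepsilon$, and an effort above $h_i$ is worse than $l_i$. Rounding any other effort down to the grid loses at most $r_i\varepsilon$. So it suffices to solve the grid game approximately.

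**Moments.** Cover $[l_i,h_i]$ by $O(\log(1/\varepsilon))$ consecutive intervals $[a,(1+c)a)$, where $c$ is a small rational constant. On a product of such intervals write $x_i=a_i(1+ct_i)$.

For complex $|t_i|\le2$, every production has argument at most $\pi/3$ in absolute value. The winning probabilities are therefore holomorphic there and bounded by $2$. By Cauchy's estimates, they are within $\varepsilon$ on $[0,1]^n$ of computable rational polynomials of degree $d=O(\log(1/\varepsilon))$ in each variable.

Map a grid effort to the vector consisting of its cost and the numbers $\mathbf 1[x\in I]\,t^k$, for all intervals $I$ and $0\le k\le d$. Let $P_i$ be the convex hull of these vectors. It has dimension $O(\log^2(1/\varepsilon))$. Up to error $\varepsilon$, payoffs are multi-affine functions on $P=\prod_iP_i$.

Linear optimization over $P_i$ takes polynomial time. On each interval and cost piece, the objective is a univariate polynomial. It is enough to test the grid points next to its critical points and next to the endpoints.

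For a rational polytope whose vertices have polynomial bit length, polynomial-time optimization gives polynomial-time separation and decomposition of rational points into vertices [9, Chapter 6]. The ellipsoid method, followed by rational rounding, also computes the Euclidean projection $\Pi$ onto $P$.

**(a)** Let $\nabla$ list each contestant's payoff gradient in her own coordinates. On a box containing $P$, consider the map

$$p\mapsto\Pi\bigl(\Pi p+\nabla(\Pi p)\bigr).$$

It is polynomial-time computable and has Lipschitz constant $2^{\mathrm{poly}(N)}$. Finding a point that such a map moves by at most a prescribed binary error is in PPAD [6].

For a small enough error, the variational inequality for projections shows that no contestant gains more than $\varepsilon$ at $\Pi p$. Decomposing $\Pi p$ into vertices gives the strategies.

**(b)** Choose the two approximating polynomials to sum to one. Adding the opponent's cost to each payoff then gives a bilinear constant-sum game on $P_1\times P_2$. Its maximin problems are linear programs with polynomial-time separation.

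**(c)** Take an equilibrium of the multi-affine game. By Carathéodory's theorem, each strategy needs only $O(\log^2(1/\varepsilon))$ grid points. Round the probabilities to a grid of size $\mathrm{poly}(1/\varepsilon)$, changing each strategy by at most $\varepsilon$ in total variation. Enumerate all such profiles and test them against all grid deviations. ∎

## C Computational Hardness Proofs

Here $N$ is the length of the instance being reduced. The letter $K$ denotes a positive quantity at most $2^{\mathrm{poly}(N)}$, which may change between occurrences. The notation $O(\cdot)$ hides such a factor. Every "small enough" parameter can be taken to be $2^{-\mathrm{poly}(N)}$.

### C.1 Proof of Lemma 4

It is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, addition, maximum and multiplication by constants [12, Theorem 14].

A point with sufficiently small residual $2^{-\mathrm{poly}(N)}$ yields an exact fixed point. Fix the branch of each maximum at that point, and minimize the residual over this cell by linear programming. The optimum has polynomial bit length, so it is zero.

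Write the circuit with inputs $\xi_1,\xi_2$ and gates $\xi_k=\max\{0,g_k\}$ for $3\le k\le\ell$, where $g_k$ is affine in $\xi_1,\dots,\xi_{k-1}$. We may assume that $\ell\ge4$ is even and that the outputs are $\xi_{\ell-1},\xi_\ell$. By clipping, we may also assume that the two output functions $g_k$ have the form $1-\xi_j$. Set $g_1=\xi_{\ell-1}$ and $g_2=\xi_\ell$.

For $j\ge3$, let $a_{jk}$ be the coefficient of $\xi_k$ in $g_j$. Let $a\ge1$ bound all coefficients and constants in absolute value, and put $R_0=2(a+2)^\ell$. Add a variable $\xi_0$. For a small $\beta\le1/(2a)$, define $w=A\xi+q$ by

$$w_0=2\Bigl(\sum_{j=0}^{\ell}\xi_j-R_0\Bigr),\qquad w_k=w_0+\beta^k(\xi_k-g_k)-\sum_{j>\max(k,2)}\beta^ja_{jk}\xi_j\quad(k\ge1).$$

All entries of $A$ are at least one. It is symmetric except for $-\beta$ in position $(1,\ell-1)$ and $-\beta^2$ in position $(2,\ell)$. After relabeling, it is almost symmetric.

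Let $\xi$ be a $\zeta$-solution. Row $0$ gives $\xi\ne0$, and any row with $\xi_k>0$ then gives $\sum_j\xi_j\le3R_0$. Put

$$\omega=3\beta aR_0+2\zeta\beta^{-\ell},$$

and choose $\beta$ and then $\zeta$ so that $\omega\le1$. Since $w_0\ge-\zeta$, we have $\xi_k\le\max\{0,g_k\}+\omega$ for all $k\ge1$.

The outputs are thus at most $1+\omega$, and the inputs at most $1+2\omega$. Induction over the gates gives $\sum_{k\ge1}\xi_k\le(a+2)^\ell=R_0/2$. Hence $\xi_0>0$ and $|w_0|\le\zeta$. It follows that

$$|\xi_k-\max\{0,g_k\}|\le\omega\qquad(k\ge1).$$

After clipping to $[0,1]^2$, the point $(\xi_1,\xi_2)$ has fixed-point residual at most a constant times $(a+2)^\ell\omega$. This is as small as required for suitable $\beta$ and $\zeta$. ∎

### C.2 Proof of Lemma 5

We use a small parameter $\gamma$ and a large integer $J$. In this proof, $K$ is independent of both.

**The menus.** Put

$$\sigma=\frac{\lambda}{2^{28}m^6},\qquad \theta=2^{12}m^3\sigma,\qquad S=\{s_k=k\sigma:1\le k\le m\}.$$

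Write $e_k$ for $e_{s_k}$. Order the pairs $(k,l)$, with $1\le k\le m$ and $0\le l\le m+1$, lexicographically. Assign them the *control points* $z_{kl}=\theta,\ \theta+2m\sigma,\ \theta+4m\sigma,\dots$ in turn.

Start with $Z^0$ and $B^0$. Add to $Z$ every $z_{kl}$ and every $z_{kl}+s_j$ with $j\ne k$. These $m^2(m+2)$ points lie in $[\theta,2\theta]$. Add to $B$ any $m^2(m+2)-1$ equally spaced points of $[\theta,3\theta/2)$.

Next add $J$ groups of distinct, equally spaced points. Each group contributes $z^-\in(0,\sigma]$ and $z^+\in[\lambda/2,\lambda]$ to $Z$, and $b',b''\in[3\theta/2,2\theta]$ to $B$. It multiplies $Q$ by

$$G(v)=\frac{(v-z^-)(v-z^+)}{(v+b')(v+b'')}.$$

For $s\in S$ and $v\in[\theta,2\theta]$,

$$2=\frac{\sigma\lambda}{8\theta^2}\le|G(-s)|\le\frac{16m\sigma\lambda}{\theta^2}=256m,\qquad |G(v)|\ge\frac{\lambda}{128\theta}=512m^3 .$$

Also $|G(z+s)|\le1$ for $z\in Z^0$. Finally, $|G(-s_k)|\ge\frac32|G(-s_1)|$ for $k\ge2$, because $(s_k+z^-)/(s_1+z^-)\ge3/2$ and the other factors increase with $s$.

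Put $v_{kl}=z_{kl}+s_k$, which is not in $Z$. These bounds give

$$|e_j|\le K2^{-J},\qquad |e_j|\le K(2/3)^J|e_1|\ \ (j\ge2),\qquad |Q(v_{kl})e_j|\ge2^J/K, \tag{5}$$

and $|Q(z+s)|\le K$ for $z\in Z^0$.

Exactly $m$ zeros of $Q$ lie between $v_{kl}$ and $v_{k,l+1}$. Since $m$ is odd, the signs of $Q(v_{kl})$ alternate in $l$.

**The contribution of the base.** Define

$$f_k=-2\sum_{z\in Z^0}\frac{\mu_z^0}{z+s_k},\qquad H^0_{kj}=f_3+2\sum_{z\in Z^0}\frac{\mu^0_z}{z+s_k+s_j}.$$

The matrix $H^0$ is symmetric, and $f_3-f_2\ge1/K$. By (3) and (5),

$$\sum_{z\in Z^0}\mu_z^0\Psi_z(s_k,s_j)=H^0_{kj}+(f_k-f_3)+O(2^{-J}).$$

**The control weights.** Set $d_3=1$, $d_2=\gamma$, and $d_k=\gamma^2$ otherwise. Put

$$\kappa=\frac{\gamma(f_3-f_2)}{\alpha'},\qquad H_{kj}=\frac{\kappa A^{\rm sym}_{kj}}{d_kd_j}-H^0_{kj},\qquad g=-\frac{\kappa\alpha}{d_4d_1e_1}\mathbf u_4 .$$

For each $k$, consider the following $m+1$ equations in $m+2$ unknowns:

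$$\sum_l\frac{w_l}{v_{kl}}=g_k,\qquad \sum_l\frac{w_l}{v_{kl}+s_j}=-\frac{H_{kj}}{2e_j}\quad(1\le j\le m). \tag{6}$$

The coefficient matrix is a Cauchy matrix, so it has full row rank. It does not depend on $\gamma$ or $J$. Its kernel contains the vector

$$w_l^0=\frac{v_{kl}\prod_j(v_{kl}+s_j)}{\prod_{l'\ne l}(v_{kl}-v_{kl'})},$$

because a divided difference of order $m+1$ annihilates polynomials of degree $m$.

The signs of $w^0$ alternate. Adding a suitable multiple of $w^0$ to any solution of (6) therefore gives a solution with

$$w_l/Q(v_{kl})>0,\qquad |w_l|\le K\gamma^{-3}/\min_j|e_j|.$$

Set $\mu_{z_{kl}}=w_l/Q(v_{kl})$. By (5), this weight is at most $K\gamma^{-3}2^{-J}$.

We have $Q(z_{kl}+s_j)=0$ for $j\ne k$. By (6), the last two terms of (3), weighted and summed over all control points, equal exactly $g_ke_j+H_{kj}$ in position $(k,j)$. The first two terms contribute $O(\gamma^{-3}2^{-J})$.

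Give the other new points of $Z$ positive weights so small that they contribute at most $2^{-J}$ to each $M_{st}/s$ and to $\sum\mu_z/z$. Distribute the remaining probability over $Z^0$ in proportion to $\mu^0$. Then

$$\frac{M_{s_ks_j}}{s_k}=\frac{\kappa A^{\rm sym}_{kj}}{d_kd_j}+g_ke_j+(f_k-f_3)+O(\gamma^{-3}2^{-J}).$$

**Rescaling.** Multiply this equation by $d_kd_j/\kappa$.

- The second term becomes $-\alpha$ in position $(4,1)$ and $O(\gamma^{-2}(2/3)^J)$ elsewhere.
- The third term becomes $-\alpha'$ in position $(2,3)$ and $O(\gamma)$ elsewhere.

Thus every entry of $A'-A$ is at most $K\gamma+K\gamma^{-4}(2/3)^J$ in absolute value. Choose $\gamma$ small and then $J$ polynomially large. This makes the error at most $\zeta'$ and makes $\mu$ admissible. All numbers are rational and have polynomial bit length. ∎

### C.3 Proof of Proposition 1

Put $\varepsilon=\eta^4$. Here $K$ may depend on everything chosen before $\eta$. The letter $K_0$ denotes bounds of the same size that are independent of $\rho,\tau,\eta$. We take $\rho$ small enough that $\pi$ is admissible.

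Let $X_1^+=X_1\setminus\{0\}$. By Lemma 2 and (4),

$$g(x):=C_1(x)/\eta+W_1(x_{\min})-W_1(x)\ \ge\ \operatorname{dist}(x,X_1^+)/K_0, \tag{7}$$

and $g=0$ on $X_1^+$.

For $i=2,3$, let $P_i$ be the winning probability and $U_i=P_i-\mathbb EC_i\ge-\varepsilon$ the payoff. We have $C_i(x)\ge x/K$, so all efforts these two contestants use are at most $K$.

**Step 1: Entry is rare.** The leader can deviate to any production $z>0$. Hence

$$P_2+P_3+\mathbb EC_1\le\sum_{i=2,3}\mathbb E\frac{y_i}{y_i+z}+C_1(z^{1/r_1})+\varepsilon. \tag{8}$$

Since $y/(y+z)\le(y/z)^{1/r_i}$, there is an integer effort $\bar x\le K$ whose production $z$ satisfies $y_i/(y_i+z)\le C_i(x_i)/2$ for $i=2,3$. Substituting it into (8), and using $P_i\ge\mathbb EC_i-\varepsilon$, gives

$$\mathbb Ex_2+\mathbb Ex_3\le K\eta .$$

**Step 2: The leader is close to $\mu$.** Average (8) over $z\sim\mu$. Since $W_i(x)\le C_i(x)+K\eta x$ for $i=2,3$, Step 1 gives

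$$U_2+U_3+\mathbb EC_1-\mathbb E_\mu C_1\le K\eta^2 .$$

Therefore $U_2\le K\eta$ and $(\mathbb EC_1-\mathbb E_\mu C_1)/\eta\le K\eta$.

For $b\in B$, let

$$\Delta_b=\mathbb E\frac b{b+y_1}-\sum_z\mu_z\frac b{b+z}.$$

By deviating to $b$, the rival earns at least $\Delta_b-K\,\mathbb Ex_3$. So $\Delta_b\le K\eta$. On the other hand,

$$0\le\mathbb Eg(x_1)=\frac{\mathbb EC_1-\mathbb E_\mu C_1}{\eta}+\sum_b\pi_b\Delta_b .$$

It follows that $|\Delta_b|\le K\eta$ for every $b$, and that $\mathbb E\operatorname{dist}(x_1,X_1^+)\le K\eta$.

Let $\mu'$ be the distribution on $Z$ obtained by rounding the leader's efforts to $X_1^+$. The nonsingularity in Lemma 3 gives $\|\mu'-\mu\|_1\le K\eta$. In particular, the leader uses an effort within $K\eta$ of each point of $X_1^+$.

**Step 3: The leader avoids zero.** Let $Y=y_2+y_3\le K$. The leader uses efforts near the smallest and largest points of $X_1^+$, and their costs differ by at least $\eta/K$. She must therefore lose with probability at least $\eta/K$ at the smaller one. Hence $\mathbb EY\ge\eta/K$.

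Raising a production $z<z_{\min}$ to $z_{\min}$ is free and gains at least $(z_{\min}-z)\,\mathbb EY/K$. Thus every production she uses is at least $z_{\min}/2$. From now on we consider only such productions for the leader.

**Step 4: The rival and the entrant use their menus.** For $y\ge z_{\min}/2$, the derivative $V_y'(x)$ from Appendix A.2 is bounded by $K$ and is $K$-Lipschitz in $y$, uniformly in $x$.

By Steps 1–3, the winning probability of contestant $i\in\{2,3\}$, as a function of her effort, therefore has derivative within $K\eta$ of $W_i'$. The slopes of $C_i$ are within $K\eta$ of those of $\overline W_i$.

By (1), moving an effort to the nearest point of $X_i$ gains at least its distance divided by $K$. All efforts in use are thus within $K\varepsilon$ of $X_i$. Round them to $X_i$, which changes the payoffs under consideration by at most $K\varepsilon$.

Write the resulting probabilities of $b\in B$ and $s\in S$ as $\eta\pi_b'$ and $\eta p_s$. By Step 1, $\|\pi'\|_1+\|p\|_1\le K$.

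**Step 5: The leader uses her menu.** At effort $x$ and production $z$, the leader's payoff divided by $\eta$ is

$$\text{const}-g(x)-I(z)+O(\eta),\qquad I(z)=\sum_b(\pi_b'-\pi_b)\frac b{z+b}+\sum_sp_s\frac s{z+s}. \tag{9}$$

The error comes from simultaneous entry, and its derivative in $x$ is also $O(\eta)$.

By Step 2 and near-indifference, $I$ is constant on $Z$ up to $O(\eta)$. Equation (2) and Lemma 3 then give

$$\pi'=\pi-Lp+O(\eta). \tag{10}$$

Choose $|B^0|+2$ distinct points $z_k\in Z$, and write

$$\psi(y)=\frac{y\prod_{b\in B^0}(b-y)}{\prod_k(y+z_k)}=\sum_k\chi_k\frac y{y+z_k}.$$

Here $\sum_k\chi_k=0$, since $\psi$ vanishes at infinity. Also $\psi=0$ on $B^0$, and $1/K_0\le\psi\le K_0$ on $S\cup(B\setminus B^0)$.

From $\sum_k\chi_kI(z_k)=O(\eta)$ and $\pi'\ge0$ we obtain

$$\sum_sp_s\psi(s)\le\rho\sum_{b\notin B^0}\psi(b)+O(\eta).$$

Together with (10), this bounds $\|p\|_1+\|\pi'-\pi\|_1$ by $K_0\rho+O(\eta)$. The derivative of $I$ with respect to effort has a bound of the same form.

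For small $\rho$, the gap (7) therefore dominates the other terms in (9). Moving to the nearest point of $X_1^+$ gains at least $\eta/K$ times the distance. All efforts the leader uses are thus within $K\varepsilon/\eta$ of $X_1^+$. Round them, so that she plays $\mu'$. This changes the other contestants' payoffs by $O(\eta^3)$.

**Step 6: Decoding.** Put $\nu=(\mu'-\mu)/\eta$, so that $\|\nu\|_1\le K$ and $\sum_z\nu_z=0$. By (4), the payoffs of the rival at $b$ and the entrant at $s$, divided by $\eta$, are

$$h_b=\sum_z\nu_z\frac b{z+b}-\sum_tp_t\Phi(b,t)+O(\eta),$$

$$h_s=\sum_z\nu_z\frac s{z+s}-\sum_b(\pi'_b-\pi_b)\Phi(s,b)-\hat q_s+O(\eta).$$

Both contestants use effort zero with positive probability, and it earns zero. Hence every $h_b$ and $h_s$ is at most $K\eta$. At productions in use, it is also at least $-K\eta$.

Since (2) is constant on $Z$, the terms in $\nu$ cancel in the following combination. Using (10),

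$$h_s-\sum_bL_{bs}h_b=-(Mp+\hat q)_s+O(\eta). \tag{11}$$

Define $\xi_s=p_s/(\tau d_s)$. Then

$$(Mp+\hat q)_s=\frac{\tau\kappa s}{d_s}(A'\xi+q)_s. \tag{12}$$

Multiply (11) by $p_s$, sum over $s$, and use (10) again:

$$\tau^2\kappa\sum_ss\,\xi_s(A'\xi+q)_s=-\sum_sp_sh_s+\sum_b(\pi_b-\pi_b')h_b+O(\eta)\le K\eta .$$

All entries of $A'$ are at least $1/2$. If $\|\xi\|_1>R$, every $(A'\xi+q)_s$ exceeds one, which contradicts this bound for small $\eta$. So $\|\xi\|_1\le R$.

For small $\tau$, equation (10) now gives $\pi_b'>0$ for every $b$. Thus every $h_b$ is $O(\eta)$. By (11) and (12), $\xi$ is an $O(\eta)$-solution of $(A',q)$.

Finally, $\|(A'-A)\xi\|_\infty\le\zeta'R=\zeta/2$. For small $\eta$, the vector $\xi$ is therefore a $\zeta$-solution of $(A,q)$. It is obtained from the profile by rounding the entrant's efforts and rescaling her probabilities. ∎

### C.4 Proofs of Theorem 1 and Corollary 1

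Membership is Theorem 2(a). For hardness, combine Lemmas 1, 2, 4 and 5 with Proposition 1. The base is a fixed object, independent of the instance. Three details remain.

**Rational costs.** Write each cost in (4) as a maximum of affine functions. Round the coefficients to rationals, keeping the last slope and the zero intercept unchanged. Replace the leader's zero slope by a tiny positive one.

This gives valid input costs within any prescribed $\varepsilon'=2^{-\mathrm{poly}(N)}$ of (4), uniformly on $[0,\infty)$. An $\varepsilon'$-NE for these costs is a $3\varepsilon'$-NE for (4). With a $\delta$-linear base, the marginal costs satisfy the second statement of Theorem 1, with $c_1=\eta$ and $c_2=c_3=1$.

**Well-supported profiles.** Delete each effort whose payoff is more than $\sqrt{\varepsilon'}$ below the contestant's expected payoff, and renormalize. Payoffs need only be evaluated to accuracy $\varepsilon'$ for this purpose.

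By Markov's inequality, the deleted probability is at most a constant times $\sqrt{\varepsilon'}$. Winning probabilities change by the same order. For small $\varepsilon'$, the resulting profile is $\eta^4$-well-supported.

**More contestants.** Give every additional contestant a linear cost so steep that all productions she uses are at most $\varepsilon$. These contestants add $O(\varepsilon)$ to the errors in Steps 1 and 2 and are included in $Y$ in Step 3. After Step 3, setting their efforts to zero changes the relevant payoffs by $O(\varepsilon)$. This proves Theorem 1.

For Corollary 1, take $r_1=r_2=r_3=3$ and the base $Z^0=B^0=\{1\}$. The proof of Proposition 1 uses only deviations to $X_1^+\cup\{\bar x\}$, $X_2$ and $X_3$. It therefore applies to the contest restricted to these sets.

On these sets, the productions and the costs (4) are rational. Treating productions as efforts gives a three-player lottery contest with finite menus. Membership is the standard PPAD membership of approximate equilibria in finite games [6]. ∎
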